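# Uniform Consistency in a Gated Choice Model Using One Minimization over a Box

Claude

*Autonomous unpublished manuscript*

## Abstract

A judge who compares two items may either stay silent about a feature or name a winner on it. Arnaudo, Bennouna and Martin (2026) model such verdicts with a non-convex loss whose dimension grows with the number $n$ of items. They prove that, in dense designs, a local maximum likelihood estimator recovers every parameter at rate $\sqrt{\log n/n}$. Their proof couples gradient descent with leave-one-out trajectories and then analyzes a profiled likelihood. We give a short proof of the full theorem, covariates included. We minimize over a box around the truth and use the first-order conditions twice: their sum bounds the average error, and each one separately then bounds its own coordinate. The argument also gives uniqueness in a neighborhood that does not shrink with $n$. Finally, we show that in the model without covariates, the theorem's information assumption holds automatically.

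## 1 Introduction

Suppose a committee submits every pair of $n$ applications to a judge and fits one score per applicant from the verdicts. A small average error is of little comfort to the one applicant whose score is badly wrong. The committee needs all scores to be accurate simultaneously.

Arnaudo, Bennouna and Martin (2026), henceforth ABM, give such a guarantee for a *gated* choice model, in which the judge first decides whether to cite a feature and only then picks a winner. Their proof takes nineteen lemmas. It runs gradient descent alongside one leave-one-out copy per item and controls these trajectories through four coupled induction hypotheses. It then makes the induction uniform over the judge's bias parameters and applies a degree-theoretic existence theorem twice.

In a dense design, this machinery can be avoided. The Hessian entry linking two items is $O(1)$, while an item's diagonal entry has order $n$. The error of one item is therefore controlled by its own noise and a weighted *average* of the other errors. That average already has the desired order, so the dependence between the errors and the data does no harm.

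**Contributions.** We prove ABM's main theorem, together with its general form (their Theorems 1 and 2 and Corollary 1), from three short lemmas. The only probabilistic tool is Hoeffding's inequality, applied at the true parameter. We use its matrix form for brevity, and Remark 1 shows that the scalar form suffices. No result of ABM is assumed.

Two improvements follow. Uniqueness holds in a box of constant radius, rather than one of radius $\Theta(\sqrt{\log n/n})$. A separate parity argument removes the information assumption from their Theorem 1.

## 2 Related work

**Pairwise comparisons.** Simons and Yao (1999) proved uniform consistency for the Bradley–Terry model on complete graphs. ABM build on the leave-one-out method of Chen et al. (2019) and the treatment of covariates by Yan (2025). Han, Xu and Chen (2023) cover log-concave comparison models, and Han, Luo and Xu (2026) and Yang and Ma (2026) treat Bradley–Terry on general graphs. In those three papers each comparison contributes a convex loss, which fails in the gated model. We know of no proof of ABM's theorem other than theirs.

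**From average to uniform error.** The closest strategy is that of Jiang et al. (2023), for a non-convex dynamic network model. They establish convexity on an $\ell_\infty$ ball, bound the $\ell_2$ error, and pass to single coordinates. They use uniform deviation bounds and an iteration, and their rate carries an extra $\log\log$ factor. Passing from an $\ell_1$ to an $\ell_\infty$ bound through small off-diagonal entries is the device of Lounici (2008) for the Lasso. Our Lemma 3 is a weighted, box-constrained version of it.

**Other ingredients.** From ABM we keep the route to local convexity: a population bound carried by the direction channel, then concentration, then continuity of the Hessian. Their induction also splits a Hessian row into its diagonal and off-diagonal parts, which we do directly at the minimizer. Imposing the normalization by a quadratic penalty follows Fernández-Val and Weidner (2016). Summing around triangles to cancel item scores comes from Jiang et al. (2011). Dong et al. (2024) use it to identify covariate effects, and our Lemma 4 is a quantitative version for the gated model.

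## 3 Method

**Statistical choice model.** Items $1,\dots,n$ have scores $s\in\mathbb R^n$. Comparison $e$ shows item $i_e$ first and item $j_e$ second, and has gap $\Delta_e=s_{i_e}-s_{j_e}$. The design is fixed. The outcomes $r_e\in\{0,+1,-1\}$ are independent, with
$$
\mathbb P(r_e=0)=1-g_e,\qquad \mathbb P(r_e=+1)=g_ed_e,\qquad \mathbb P(r_e=-1)=g_e(1-d_e). \tag{1}
$$
In the *basic model*, $g_e=\sigma(f(\Delta_e)+\gamma)$ and $d_e=\sigma(\Delta_e+\beta)$. Here $\sigma$ is the logistic function and $f$ is a known link.

**Parameter estimation.** Let $L$ be the negative log-likelihood of $\theta=(s,\gamma,\beta)$. It is unchanged by a common shift of the scores, so we work on the hyperplane $\mathcal H=\{\theta:\mathbf 1^\top s=0\}$, which contains the truth $\theta^*$. As in ABM, $f$, $\gamma^*$ and $\beta^*$ are fixed and count among the constants of the model. Write
$$
\tau_n=\sqrt{\log n/n},\qquad \mathcal K_\delta=\{\theta:\|\theta-\theta^*\|_\infty\le\delta\}.
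$$

**Theoretical guarantees.** For the basic model we obtain the following.

**Theorem 1 (Uniform consistency of the local MLE).** *Suppose that each pair is compared between $1$ and $m$ times, that $\|s^*\|_\infty\le C_s$, and that $f$ is $C^3$. For every $c>0$ there are constants $\delta,C,n_0>0$, depending only on $c$ and the constants of the model, such that the following holds for $n\ge n_0$ with probability $1-O(n^{-c})$. The function $L$ has exactly one stationary point $\hat\theta$ in $\mathcal K_\delta\cap\mathcal H$. This point uniquely maximizes the likelihood on that set, and*
$$
\max\{\|\hat s-s^*\|_\infty,\ |\hat\gamma-\gamma^*|,\ |\hat\beta-\beta^*|\}\le C\tau_n .
$$

ABM assert uniqueness and maximality, within $\mathcal H$, in a product of balls of radii $\Theta(\tau_n)$. With radii $2C\tau_n$, that product contains $\hat\theta$ and lies in $\mathcal K_\delta$ for large $n$, so their statement follows. Appendix A proves the version with covariates (Theorem 2) and deduces Theorem 1.

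## 4 Conclusion

Uniform consistency in the dense gated model follows from three properties of the loss: a small gradient at the truth, local strong convexity, and small off-diagonal Hessian entries. Like ABM's theorem, the result concerns a local maximizer in a dense design. The off-diagonal bound deteriorates on sparse graphs, where we do not claim to replace leave-one-out methods.

## References

- B. Arnaudo, A. Bennouna and S. Martin. Interpretable feature discovery from unstructured data using LLMs and statistical choice models. arXiv:2610.38082, 2026.
- Y. Chen, J. Fan, C. Ma and K. Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Annals of Statistics*, 47, 2019.
- P. Dong, R. Han, B. Jiang and Y. Xu. Statistical ranking with dynamic covariates. arXiv:2406.16507, 2024.
- I. Fernández-Val and M. Weidner. Individual and time effects in nonlinear panel models with large $N$, $T$. *Journal of Econometrics*, 192, 2016.
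- R. Han, Y. Luo and Y. Xu. Bradley–Terry model under general comparison graphs. arXiv:2610.06237, 2026.
- R. Han, Y. Xu and K. Chen. A general pairwise comparison model for extremely sparse networks. *Journal of the American Statistical Association*, 118, 2023.
- B. Jiang, C. Leng, T. Yan, Q. Yao and X. Yu. A two-way heterogeneity model for dynamic networks. arXiv:2305.12643, 2023.
- X. Jiang, L.-H. Lim, Y. Yao and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127, 2011.
- K. Lounici. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electronic Journal of Statistics*, 2, 2008.
- G. Simons and Y.-C. Yao. Asymptotics when the number of parameters tends to infinity in the Bradley–Terry model for paired comparisons. *Annals of Statistics*, 27, 1999.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
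- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.
- T. Yan. Inference in a generalized Bradley–Terry model for paired comparisons with covariates and a growing number of subjects. arXiv:2507.22472, 2025.
- Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

## Appendix A. Statistical Model Theory

### A.1 Model, likelihood and derivatives

In the general model, comparison $e$ carries fixed covariate vectors $Y_e$ and $Z_e$. The coefficients $\zeta=(\gamma,\beta)$ lie in $\mathbb R^p$, with $p$ fixed. Outcomes follow (1) with
$$
g_e=\sigma(\eta_e),\quad \eta_e=f(\Delta_e)+Y_e^\top\gamma,\qquad\quad d_e=\sigma(\xi_e),\quad \xi_e=\Delta_e+Z_e^\top\beta .
$$
This is ABM's general model with one orientation chosen for each comparison. Their appendix has $n+1$ items, which affects only constants. The basic model is the case $Y_e=Z_e=1$.

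Put $c_e=\mathbf 1_{\{r_e\ne0\}}$, $a_e=\mathbf 1_{\{r_e=1\}}$ and $\psi(t)=\log(1+\exp t)$. Then $L=\sum_eL_e$, where
$$
\begin{aligned}
L_e&=\psi(\eta_e)-c_e\eta_e+c_e\psi(\xi_e)-a_e\xi_e,\\
\nabla L_e&=(g_e-c_e)\nabla\eta_e+(c_ed_e-a_e)\nabla\xi_e,\\
\nabla^2L_e&=g_e(1-g_e)\nabla\eta_e\nabla\eta_e^\top+c_ed_e(1-d_e)\nabla\xi_e\nabla\xi_e^\top+(g_e-c_e)\nabla^2\eta_e .
\end{aligned}
$$
Stars denote values at $\theta^*$. Since $\mathbb Ec_e=g_e^*$ and $\mathbb Ea_e=g_e^*d_e^*$, both $\nabla L_e$ and the last term of $\nabla^2L_e$ have mean zero at $\theta^*$.

We replace the constraint $\theta\in\mathcal H$ by a penalty:
$$
F(\theta)=L(\theta)+\tfrac12(\mathbf 1^\top s)^2 .
$$
Shift invariance gives $\mathbf 1^\top\nabla_sL=0$, and hence
$$
\mathbf 1^\top\nabla_sF=n\,\mathbf 1^\top s. \tag{A.1}
$$
On $\mathcal H$ we have $F=L$ and $\nabla F=\nabla L$. So *the stationary points of $F$ are exactly the stationary points of $L$ in $\mathcal H$.*

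For a direction $x=(u,v)$ with $u\in\mathbb R^n$ and $v=(v_\gamma,v_\beta)\in\mathbb R^p$, set
$$
y_e=f'(\Delta_e^*)(u_{i_e}-u_{j_e})+Y_e^\top v_\gamma,\qquad z_e=u_{i_e}-u_{j_e}+Z_e^\top v_\beta .
$$
The expected Hessian then has the positive semidefinite quadratic form
$$
Q(u,v):=x^\top\mathbb E[\nabla^2F(\theta^*)]\,x=\sum_e\Big[g_e^*(1-g_e^*)\,y_e^2+g_e^*d_e^*(1-d_e^*)\,z_e^2\Big]+(\mathbf 1^\top u)^2. \tag{A.2}
$$

### A.2 Notation and external tools

We write $\|\cdot\|$ for the Euclidean and spectral norms, and index the $n+p$ coordinates of $\theta$ by $k$ and $l$. Give coordinate $k$ the weight
$$
w_k=n\ \text{ if it is a score},\qquad w_k=n^2\ \text{ if it is a coefficient}.
$$
Let $W=\operatorname{diag}(w_k)$, so that $\operatorname{tr}W=(p+1)n^2$.

The loss $L_e$ depends only on a set $S_e$ of $p+2$ coordinates, namely two scores and the coefficients. Let $P_e$ be the diagonal projection onto these coordinates.

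**Fact 1 (Matrix Hoeffding; Tropp, 2012, Theorem 1.3, applied to both signs).** *Let $X_e$ be finitely many independent, centered, symmetric $N\times N$ random matrices. Suppose that $X_e^2\preceq D_e$ almost surely, where the $D_e$ are deterministic and $\sum_eD_e\preceq\nu I$. Then for $t\ge0$,*
$$
\mathbb P\Big(\Big\|\sum_eX_e\Big\|\ge t\Big)\le2N\exp\big(-t^2/(8\nu)\big).
$$

### A.3 Assumptions and population curvature

- **A1 (Density).** Each pair is compared between $1$ and $m$ times.
- **A2 (Boundedness).** $\|s^*\|_\infty\le C_s$ and $\|Y_e\|,\|Z_e\|\le\kappa$.
- **A3 (Smoothness).** $f$ is $C^3$.
- **A4 (Information).** For some $c_\Sigma>0$ and all large $n$, $Q(u,v)\ge c_\Sigma n^2\|v\|^2$ for all $u,v$.

A1–A3 are ABM's assumptions with the same numbers, except that $f$ need not be even. A4 is their A6. Indeed, centering $u$ removes the penalty in (A.2) and leaves the sum unchanged. Thus $\min_uQ(u,v)=v^\top\Sigma^{\mathrm{pop}}v$, where $\Sigma^{\mathrm{pop}}$ is the Schur complement of the score block (on $\mathbf 1^\perp$) in the Fisher information. Their A6 reads $\Sigma^{\mathrm{pop}}\succeq c_\Sigma n^2I$.

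We record three consequences of A1–A3.

*Counting.* An item appears in at most $mn$ comparisons, two items meet in at most $m$, and there are at most $mn^2$ in total. Hence
$$
\#\{e:k\in S_e\}\le mw_k,\qquad \#\{e:k,l\in S_e\}\le m\,w_kw_l/n^2\quad(k\ne l). \tag{A.3}
$$
The first bound says that $\sum_eP_e\preceq mW$.

*Bounded derivatives.* The first three derivatives of $\psi$ are bounded on $\mathbb R$, and those of $f$ are bounded on $[-2C_s-1,2C_s+1]$. Since $L_e$ involves only $p+2$ variables, there is a constant $B$ such that, for every comparison, outcome and $\theta\in\mathcal K_{1/2}$,
$$
\|\nabla L_e(\theta)\|\le B,\qquad\|\nabla^2L_e(\theta)\|\le B,\qquad\|\nabla^2L_e(\theta)-\nabla^2L_e(\theta^*)\|\le B\|\theta-\theta^*\|_\infty. \tag{A.4}
$$

*Positive weights.* The predictors $\eta_e^*$ and $\xi_e^*$ are uniformly bounded. So the factors multiplying $y_e^2$ and $z_e^2$ in (A.2) lie in $[b_0,\frac14]$ for a constant $b_0>0$.

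**Lemma 1 (Population curvature).** *Under A1–A4 there is a constant $\mu>0$ such that $\mathbb E\nabla^2F(\theta^*)\succeq3\mu W$ for all large $n$.*

*Proof.* By (A.2) and A1,
$$
Q(u,0)\ge b_0\sum_{i<j}(u_i-u_j)^2+b_0(\mathbf 1^\top u)^2=b_0n\|u\|^2 .
$$
Also $Q(0,v)\le m\kappa^2n^2\|v\|^2\le(m\kappa^2/c_\Sigma)\,Q(u,v)$ by A4. As $Q$ is positive semidefinite,
$$
b_0n\|u\|^2\le Q(u,0)\le2Q(u,v)+2Q(0,v)\le2(1+m\kappa^2/c_\Sigma)\,Q(u,v).
$$
Together with A4, this bounds $x^\top Wx=n\|u\|^2+n^2\|v\|^2$ by a constant multiple of $Q(u,v)$. ∎

### A.4 Concentration and Hessian estimates

**Lemma 2 (Local estimates).** *Assume A1–A4 and let $c>0$. Set*
$$
\delta=\min\{\tfrac12,\ \mu/(mB)\},\qquad M=(p+1)(mB+1),\qquad C_1=B\sqrt{8m(c+1)},\qquad \epsilon=C_1\tau_n .
$$
*For large $n$, with probability $1-O(n^{-c})$:*

- **(a)** *$|\partial_kF(\theta^*)|\le\epsilon w_k$ for all $k$;*
- **(b)** *$\nabla^2F\succeq\mu W$ on $\mathcal K_\delta$;*
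- **(c)** *$|\partial_k\partial_lF|\le Mw_kw_l/\operatorname{tr}W$ on $\mathcal K_\delta$, for all $k\ne l$.*

*Proof.* (a) The penalty has zero gradient at $\theta^*$. So $\partial_kF(\theta^*)$ is a sum of at most $mw_k$ independent centered terms, each bounded by $B$. By Fact 1 with $N=1$, and since $w_k\ge n$,
$$
\mathbb P\big(|\partial_kF(\theta^*)|\ge\epsilon w_k\big)\le2\exp\Big(-\frac{\epsilon^2w_k}{8mB^2}\Big)\le2n^{-c-1}.
$$
Take a union bound over the $n+p$ coordinates.

(b) Let $R_e=\nabla^2L_e(\theta^*)-\mathbb E\nabla^2L_e(\theta^*)$ and $X_e=W^{-1/2}R_eW^{-1/2}$. The matrix $R_e$ is supported on $S_e\times S_e$ and has norm at most $2B$, so $R_e^2\preceq4B^2P_e$. Since $W^{-1}\preceq I/n$,
$$
X_e^2\preceq D_e:=\frac{4B^2}{n}\,W^{-1/2}P_eW^{-1/2},\qquad \sum_eD_e\preceq\frac{4mB^2}{n}\,I .
$$
By Fact 1, $\|\sum_eX_e\|\le\mu$ outside an event of probability at most $2(n+p)\exp(-n\mu^2/(32mB^2))$. When this bound holds, Lemma 1 gives $\nabla^2F(\theta^*)\succeq2\mu W$. For $\theta\in\mathcal K_\delta$, (A.4) then yields
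$$
\nabla^2F(\theta)\succeq\nabla^2F(\theta^*)-B\delta\sum_eP_e\succeq(2\mu-mB\delta)W\succeq\mu W .
$$

(c) This holds for every outcome. By (A.3) and (A.4), $|\partial_k\partial_lL|\le mB\,w_kw_l/n^2$. The penalty adds at most $1\le w_kw_l/n^2$, and $\operatorname{tr}W=(p+1)n^2$. ∎

### A.5 From average to uniform error

The next lemma is deterministic and uses nothing about the model.

**Lemma 3 (Minimization over a box).** *Let $W=\operatorname{diag}(w_k)$ have positive diagonal, and let $F$ be $C^2$ near $\mathcal K_\delta$. Suppose that (a)–(c) hold for some $\epsilon,\mu,M>0$. Then $F$ has a unique minimizer $\hat\theta$ on $\mathcal K_\delta$, and*
$$
\|\hat\theta-\theta^*\|_\infty\le\Big(1+\frac M\mu\Big)\frac\epsilon\mu .
$$
*If the right-hand side is less than $\delta$, then $\hat\theta$ is a stationary point of $F$, and the only one in $\mathcal K_\delta$.*

*Proof.* The minimizer exists by compactness and is unique by (b). Put
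$$
x=\hat\theta-\theta^*,\qquad \bar x=\frac{\sum_kw_k|x_k|}{\operatorname{tr}W},\qquad H=\int_0^1\nabla^2F(\theta^*+tx)\,dt .
$$
Then $\nabla F(\hat\theta)=\nabla F(\theta^*)+Hx$, and $H$ inherits the bounds (b) and (c).

Moving the single coordinate $\hat\theta_k$ toward $\theta_k^*$ stays in the box, so it cannot decrease $F$. Thus $x_k\,\partial_kF(\hat\theta)\le0$, and (a) gives
$$
x_k(Hx)_k\le\epsilon w_k|x_k|\qquad\text{for every }k. \tag{A.5}
$$

*Step 1: the average error.* Sum (A.5) over $k$. By Cauchy–Schwarz and (b),
$$
\mu\,\bar x^2\operatorname{tr}W\le\mu\sum_kw_kx_k^2\le x^\top Hx\le\epsilon\,\bar x\operatorname{tr}W .
$$
Hence $\bar x\le\epsilon/\mu$.

*Step 2: each coordinate.* Now use (A.5) for a single $k$. By (b) and (c),
$$
\mu w_kx_k^2\le H_{kk}x_k^2\le\epsilon w_k|x_k|+|x_k|\sum_{l\ne k}|H_{kl}||x_l|\le w_k|x_k|\,(\epsilon+M\bar x).
$$
Hence $|x_k|\le(\epsilon+M\bar x)/\mu$, and Step 1 gives the stated bound.

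If that bound is less than $\delta$, the minimizer is interior and therefore stationary. Strict convexity excludes any other stationary point. ∎

### A.6 Joint consistency

**Theorem 2 (Joint consistency with covariates).** *Assume A1–A4, and let $\delta$ be as in Lemma 2. For every $c>0$ there are constants $C,n_0$, depending only on $c$ and the constants of the model and assumptions, such that the following holds for $n\ge n_0$ with probability $1-O(n^{-c})$. The function $L$ has exactly one stationary point $(\hat s,\hat\zeta)$ in $\mathcal K_\delta\cap\mathcal H$. It is the unique minimizer of $L$ on that set, and*
$$
\|\hat s-s^*\|_\infty\le C\tau_n,\qquad\|\hat\zeta-\zeta^*\|\le C\tau_n .
$$

*Proof.* Take $C=\sqrt p\,(1+M/\mu)\,C_1/\mu$, and take $n_0$ so large that Lemma 2 applies and $C\tau_n<\delta$ for $n\ge n_0$. On the event of Lemma 2, Lemma 3 shows that $F$ has exactly one stationary point $\hat\theta$ in $\mathcal K_\delta$. This point uniquely minimizes $F$ there, and $\|\hat\theta-\theta^*\|_\infty\le C\tau_n/\sqrt p$, which gives both rates. Finally, the stationary points of $F$ are those of $L$ in $\mathcal H$, and $F=L$ on $\mathcal H$. ∎

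ABM's general theorem also characterizes $\hat\zeta$ through the profiled likelihood. This follows from the same lemma.

**Corollary 1 (Profiled likelihood).** *Fix $\rho>C$ and then a sufficiently large constant $\rho'$. For $\|\zeta-\zeta^*\|_\infty<2\rho\tau_n$, define*
$$
\varphi(\zeta)=\min\{L(s,\zeta):\ \mathbf 1^\top s=0,\ \|s-s^*\|_\infty\le\rho'\tau_n\}.
$$
*For large $n$, on the event of Lemma 2, $\varphi$ is differentiable and $\hat\zeta$ is the unique zero of $\nabla\varphi$.*

*Proof.* By (a) and (c), $|\partial_iF(s^*,\zeta)|\le(C_1+2M\rho)\tau_n\,w_i$ for each item $i$. Properties (b) and (c) pass to $F(\cdot,\zeta)$, because dropping coordinates only decreases $\operatorname{tr}W$.

By Lemma 3, the minimizer $\hat s_\zeta$ of $F(\cdot,\zeta)$ over $\|s-s^*\|_\infty\le\delta$ is its only stationary point there, and it lies within $\rho'\tau_n$ of $s^*$. It is centered by (A.1), so $\varphi(\zeta)=F(\hat s_\zeta,\zeta)$.

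Since $\nabla_s^2F\succ0$, the implicit function theorem makes $\zeta\mapsto\hat s_\zeta$ continuously differentiable. The chain rule gives $\nabla\varphi(\zeta)=\nabla_\zeta F(\hat s_\zeta,\zeta)$. Any zero of $\nabla\varphi$ thus yields a stationary point of $F$ in $\mathcal K_\delta$, and must equal $\hat\zeta$. Conversely, $\hat s_{\hat\zeta}=\hat s$ by uniqueness, so $\nabla\varphi(\hat\zeta)=0$. ∎

This completes the proof of ABM's Theorems 1 and 2 and Corollary 1 under their assumptions.

**Remark 1 (Scalar concentration suffices).** The matrix form of Fact 1 served only to bound $X=\sum_eX_e$ in Lemma 2(b). Here is an alternative. The diagonal entries of $X$ are all $O(\tau_n)$ with probability $1-O(n^{-c})$, by the argument for (a). Let $X^\circ$ be the off-diagonal part, and fix a unit vector $x$. Then $x^\top X^\circ x$ is a sum of independent centered terms, and by Cauchy–Schwarz the square of the $e$-th term is at most
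$$
4B^2(p+2)\sum_{k\ne l\in S_e}\frac{x_k^2x_l^2}{w_kw_l}.
$$
By (A.3), these bounds sum to at most $4B^2(p+2)m/n^2$. The scalar inequality gives $\mathbb P(|x^\top X^\circ x|\ge\mu/4)\le2\exp(-c'n^2)$ for a constant $c'>0$. The unit sphere has a $\frac14$-net of size at most $9^{n+p}$, and $\|X^\circ\|$ is at most twice the maximum of $|x^\top X^\circ x|$ over that net (Vershynin, 2012, Lemmas 5.2 and 5.4). A union bound gives $\|X\|\le\mu/2+O(\tau_n)\le\mu$ for large $n$, with the required probability.

### A.7 The information assumption in the basic model

**Lemma 4 (Automatic information bound).** *If $Y_e=Z_e=1$ for all $e$, then A1–A3 imply A4, whatever the presentation orders.*

*Proof.* Let $n\ge3$, fix $(u,v)$, and keep one comparison per pair. Let $\bar y$ and $\bar z$ be the root mean squares of $y_e$ and $z_e$ over these $\binom n2$ comparisons.

Walk around a triangle of items. Give comparison $e$ the sign $+$ if it is traversed from $i_e$ to $j_e$, and $-$ otherwise. In the signed sum of the three values $z_e=u_{i_e}-u_{j_e}+v_\beta$, the terms in $u$ cancel. What remains is $(\pm1\pm1\pm1)v_\beta$, an odd multiple of $v_\beta$. Hence $v_\beta^2\le3\sum z_e^2$, where the sum is over the triangle. Averaging over all triangles gives $|v_\beta|\le3\bar z$.

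Let $D=\max_{|t|\le2C_s}|f'(t)|$. Taking root mean squares in the identity $v_\gamma=y_e-f'(\Delta_e^*)(z_e-v_\beta)$ gives $|v_\gamma|\le\bar y+4D\bar z$. Therefore
$$
\|v\|^2\le(10+16D^2)(\bar y^2+\bar z^2),\qquad\text{while}\qquad Q(u,v)\ge b_0\binom n2(\bar y^2+\bar z^2).
$$
Since $\binom n2\ge n^2/4$, A4 holds with $c_\Sigma=b_0/(40+64D^2)$. ∎

*Proof of Theorem 1.* Its hypotheses are A1–A3 with $\kappa=1$. Lemma 4 supplies A4, and Theorem 2 applies. ∎
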